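\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ave}{ave}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\Nb}{\mathbf N}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Ec}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title{Unconditional Consistency and Optimal Rates\\ in Generalized Cepstral Estimation}
\author{Claude}
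\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well the generalized cepstral coefficients of a stationary Gaussian process or random field can be estimated. Zhu and Zorzi proved that a rescaled periodogram estimator is mean-square consistent when the spectral components are independent or weakly correlated. We show that it is consistent, also almost surely, for every spectral measure, and we determine its worst-case variance. We then find the minimax rates over H\"older classes in every dimension $d$ and give an explicit estimator attaining them. A variant is asymptotically efficient once the smoothness exceeds $d/4$, and this threshold is sharp. Finally, no estimator is consistent for all ergodic processes.
\end{abstract}

\section{Introduction}

Moment-based methods of spectral estimation reduce a record $y_0,\dots,y_{N-1}$ of a stationary signal to a few Fourier coefficients. The most familiar ones are the covariances
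\[
c_k=\int_0^{2\pi}e^{ik\theta}\,\Phi(\theta)\,\frac{\mathrm d\theta}{2\pi},
\]
where $\Phi$ is the spectral density. Models with zeros also call for nonlinear moments. These are the Fourier coefficients of $\log\Phi$ \cite{BEL} or, especially for random fields, the \emph{generalized cepstral coefficients} \cite{TKI}, which are essentially the Fourier coefficients of $\Phi^\alpha/\alpha$ with $0<\alpha<1$. The simplest way to estimate them is to substitute the periodogram for $\Phi$. One then wants to know for which signals this works, and whether another estimator does better.

For the logarithm, second-order properties of this estimator were derived in \cite{ER99,ER05}. For the power function, Zhu and Zorzi \cite[Theorem~1]{ZZ} proved mean-square consistency after division by $\Gamma(\alpha+1)$. They assume that the spectral components are independent circular Gaussian variables and that $\Phi$ is regular. For correlated components their general variance bound does not tend to zero, and they recover consistency under a further hypothesis on the correlations.

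Nonlinear functionals of the periodogram also have a long history in statistics. Consistency and asymptotic normality are known under regularity conditions for Gaussian series \cite{Tan,vS} and for linear series \cite{FMS}. For regular ergodic series, the Fourier transform is asymptotically normal at almost every frequency \cite{PW}. The closest result without spectral assumptions is due to Angst, Pautrel and Poly \cite[Theorem~1.5]{APP}. They find the almost sure limit law, at a uniformly distributed frequency, of a one-variable trigonometric polynomial with stationary Gaussian coefficients. That theorem is qualitative and does not concern the Fourier grid.

As for optimality, efficient plug-in estimators of smooth spectral functionals were constructed for time series in \cite{HI,Gin}. A plug-in argument needs a spectral estimate with error $o(n^{-1/4})$ from $n$ samples, which means H\"older smoothness $s>d/2$ in dimension $d$. Random fields also have an edge effect, which ordinary tapering overcomes for $d\le3$ \cite{DK}.

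The present paper strengthens the theorem of \cite{ZZ} in two ways. First, we remove all conditions on the correlations and on the spectrum. The resulting consistency statement is a multidimensional Fourier-grid counterpart of \cite{APP}. It comes with a finite-sample variance bound for circular fields that is optimal in order for every $\alpha$, and exactly optimal for $\alpha\ge1/2$.

Second, we solve the minimax problem. Over H\"older spectra bounded away from zero, the best mean-square error is of order $n^{-1}+n^{-4s/d}$. If the spectra may vanish and $s\le2$, it is of order $n^{-1}+n^{-2\alpha s/d}$. In the first case we also attain the optimal constant for every $s>d/4$, in every dimension and without knowing $s$. The threshold $d/4$ is familiar from integral functionals of a probability density \cite{BR,BM}, but below it the rate in that problem is the faster $n^{-8s/(4s+d)}$. To our knowledge, the worst-case variance, the two minimax rates and efficiency down to $d/4$ are new.

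Section~\ref{sec:review} collects notation and standard tools, and Section~\ref{sec:prob} states the problem. Section~\ref{sec:cons} treats the periodogram estimator under arbitrary correlation. Section~\ref{sec:opt} contains the optimal estimator and the lower bounds. Section~\ref{sec:erg} shows that ergodicity cannot replace Gaussianity, and Section~\ref{sec:concl} concludes.

\section{Review of the Discrete Fourier Transform and Gaussian Inequalities}\label{sec:review}

Let $y_t$, $t\in\Z^d$, be a zero-mean stationary field observed on the box $\Z^d_\Nb=\{t:0\le t_j<N_j\}$, which has $n=N_1\cdots N_d$ points. Let $\mu$ be the normalized Lebesgue measure on $\T^d=(\R/2\pi\Z)^d$. For a frequency $\theta$, the symbol $|\theta|$ denotes its distance to $2\pi\Z^d$. We write $\ave$ for an arithmetic mean, $\lesssim$ for an inequality up to a constant, and $\asymp$ for a two-sided one.

The spectral measure $F$ and its Lebesgue decomposition are given by
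\[
c_k=\E\,y_{t+k}y_t^*=\int e^{i\ip k\theta}\dd F(\theta),\qquad F=\Phi\mu+F_{\rm s}.
\]
For $\ell\in\Z^d_\Nb$ put $\theta_\ell=(2\pi\ell_j/N_j)_{j\le d}$ and
\[
\bar Y(\theta)=n^{-1/2}\sum_{t\in\Z^d_\Nb}y_te^{-i\ip t\theta},\qquad
D_\ell(\theta)=n^{-1/2}\sum_{t\in\Z^d_\Nb}e^{i\ip t{\theta-\theta_\ell}}.
\]
The periodogram is $\hat\Phi=|\bar Y|^2$. We abbreviate $\bar Y_\ell=\bar Y(\theta_\ell)$ and $\hat\Phi_\ell=\hat\Phi(\theta_\ell)$. The spectral components $\bar Y_\ell$ have covariances
\begin{equation}\label{eq:R}
R_{\ell\ell'}=\E\,\bar Y_\ell\bar Y_{\ell'}^*=\int D_\ell D_{\ell'}^*\dd F,\qquad \lambda_\ell:=R_{\ell\ell}.
\end{equation}
Parseval's identity gives
\begin{equation}\label{eq:pars}
\ave_\ell|D_\ell(\theta)|^2=1,\qquad \ave_\ell\lambda_\ell=c_0,\qquad
\ave_\ell\hat\Phi_\ell=\ave_t|y_t|^2=:\hat c_0 .
\end{equation}

For $q>0$ let $\Delta_q=\max_\theta(\ave_\ell|D_\ell(\theta)|^q)^{1/q}$. This quantity factors over the coordinates. When $d=1$,
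\[
|D_\ell(\theta)|=\frac{|\sin(N\theta/2)|}{\sqrt N\,|\sin((\theta-\theta_\ell)/2)|}
\lesssim\frac{\sqrt N}{1+N|\theta-\theta_\ell|},
\]
and the reverse inequality holds at $\theta=\pi/N$. Thus $\Delta_q^q\asymp N^{q/2-1}\sum_{j=1}^Nj^{-q}$. In any dimension it follows that
\begin{equation}\label{eq:Delta}
\Delta_q\asymp\begin{cases}
n^{-1/2},&q<1,\\
n^{-1/2}\prod_j\log(2N_j),&q=1,\\
n^{1/2-1/q},&q>1.
\end{cases}
\end{equation}

Let $T(f)$ be the $n\times n$ Toeplitz matrix with entries $\int e^{i\ip{t-t'}\theta}f\dd\mu$. For fixed $j$, as $\min(\Nb)\to\infty$,
\begin{equation}\label{eq:szego}
n^{-1}\tr\,T(f_1)\cdots T(f_j)\to\int f_1\cdots f_j\dd\mu
\end{equation}
uniformly on compact subsets of $C(\T^d)$. This is a direct computation for trigonometric polynomials, and it extends because $\|T(f)\|\le\|f\|_\infty$.

We use two classical inequalities for a real function $f$ of a standard Gaussian vector \cite[Theorems~3.20 and~5.6]{BLM}. If $f$ is continuously differentiable, then $\var f\le\E|\nabla f|^2$ (Poincar\'e). If $f$ is $\sigma$-Lipschitz, then $\mathbb P(|f-\E f|>x)\le2e^{-x^2/(2\sigma^2)}$ (concentration).

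\section{Problem Statement}\label{sec:prob}

Fix $\alpha\in(0,1)$ throughout.

\begin{definition}
The generalized cepstral coefficients and their periodogram estimator are
\begin{equation}\label{eq:def}
m_k=\frac1\alpha\int e^{i\ip k\theta}\Phi^\alpha\dd\mu,\qquad
\hat m_k=\frac{\ave_\ell\,e^{i\ip k{\theta_\ell}}\hat\Phi_\ell^\alpha}{\alpha\,\Gamma(\alpha+1)},\qquad k\in\Z^d .
\end{equation}
\end{definition}

This is the corrected estimator of \cite{ZZ}. There, $1/\alpha$ is subtracted from both quantities when $k=0$. We omit this constant since it cancels in the error.

\begin{assumption}\label{ass}
The field $y$ is zero-mean, stationary and Gaussian. It is either \emph{circular}, meaning complex with $\E\,y_ty_{t'}=0$ for all $t,t'$, or \emph{real}.
\end{assumption}

The measure $F$ is arbitrary. In particular, the density $\Phi$ may be unbounded or vanish on a set of positive measure, and the field need not be ergodic.

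\begin{problem}
Decide whether Assumption~\ref{ass} alone makes $\hat m_k$ consistent, and find how large its variance can be. For smooth spectra, find the smallest mean-square error that any estimator of $m_k$ can achieve.
\end{problem}

\section{Consistency in the Case of Arbitrarily Correlated Spectral Components}\label{sec:cons}

Set $\kappa=\alpha^{-2}\,[\Gamma(2\alpha+1)/\Gamma(\alpha+1)^2-1]$. Our first result answers the first half of the problem.

\begin{theorem}\label{thm1}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(i)] For every $k$, $\hat m_k\to m_k$ almost surely and in mean square as $\min(\Nb)\to\infty$.
\item[(ii)] If the field is circular, then for all $k$ and $\Nb$,
\begin{equation}\label{eq:varbound}
\var(\hat m_k)\le\kappa\,c_0^{2\alpha}\Delta_q^{4\alpha},\qquad
q=\max\Big\{2\alpha,\frac{4\alpha}{1+2\alpha}\Big\}.
\end{equation}
For $\alpha\ge1/2$, $k=0$ and every $\Nb$, some field gives equality. For every $\alpha$, the supremum over all $k$ and all circular fields with $c_0=1$ satisfies
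\begin{equation}\label{eq:worst}
\sup\var(\hat m_k)\asymp\begin{cases}
n^{-2\alpha},&\alpha<1/2,\\
n^{-1}\prod_j\log^2(2N_j),&\alpha=1/2,\\
n^{-2(1-\alpha)},&\alpha>1/2,
\end{cases}
\end{equation}
with constants depending only on $\alpha$ and $d$.
\end{enumerate}
\end{theorem}

We treat the mean, the variance and the almost sure convergence in turn. The inequality $|a^\alpha-b^\alpha|\le|a-b|^\alpha$ for $a,b\ge0$ will be used repeatedly.

\subsection{Mean of $\hat m_k$}

For a finite signed measure $G$, let $\lambda[G]$ be the step function equal to $\int|D_\ell|^2\dd G$ on the cell $\theta_\ell+\prod_j[0,2\pi/N_j)$. By \eqref{eq:pars}, its $L^1(\mu)$ norm is at most the total variation of $G$. Fej\'er's theorem gives $\lambda[g\mu]\to g$ uniformly for continuous $g$. By density, $\lambda[\Phi\mu]\to\Phi$ in $L^1$.

Next we show that the singular part does not contribute. For $d=1$ and $0\le k<N$,
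\[
\ave_\ell\,e^{ik\theta_\ell}|D_\ell(\theta)|^2=(1-k/N)e^{ik\theta}+(k/N)e^{i(k-N)\theta}.
\]
Taking conjugates and products, the corresponding average tends uniformly to $e^{i\ip k\theta}$ for each $k\in\Z^d$. Hence the positive measures $\lambda[F_{\rm s}]\mu$ converge weakly to $F_{\rm s}$. Choose a compact set $\mathcal K$ with $F_{\rm s}(\mathcal K)=0$ and $\mu(\mathcal K)>1-\varepsilon$. H\"older's inequality gives
\[
\int\lambda[F_{\rm s}]^\alpha\dd\mu\le\Big(\int_{\mathcal K}\lambda[F_{\rm s}]\dd\mu\Big)^\alpha+\varepsilon^{1-\alpha}c_0^\alpha ,
\]
and the first term tends to zero by the portmanteau theorem. Therefore $\lambda[F]^\alpha\to\Phi^\alpha$ in $L^1$, so that
\begin{equation}\label{eq:meanlim}
\ave_\ell\,e^{i\ip k{\theta_\ell}}\lambda_\ell^\alpha\to\alpha m_k .
\end{equation}
For a circular field, $\hat\Phi_\ell$ is exponential and $\E\hat\Phi_\ell^\alpha=\Gamma(\alpha+1)\lambda_\ell^\alpha$. Thus $\E\hat m_k\to m_k$.

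For a real field, put $\pi_\ell=|\E\bar Y_\ell^2|=|R_{\ell,-\ell}|\le\lambda_\ell$, with indices modulo $\Nb$. Then $\hat\Phi_\ell$ has the law of
\[
\tfrac12(\lambda_\ell+\pi_\ell)\zeta_1^2+\tfrac12(\lambda_\ell-\pi_\ell)\zeta_2^2
\]
with $\zeta_1,\zeta_2$ independent standard normals. It follows that $|\E\hat\Phi_\ell^\alpha-\Gamma(\alpha+1)\lambda_\ell^\alpha|\le\pi_\ell^\alpha$.

Call $\ell$ good if the first coordinate of $2\theta_\ell$ is at distance at least $2\varepsilon$ from $2\pi\Z$. For good $\ell$ and any $\theta$, the first one-dimensional factor of either $|D_\ell(\theta)|$ or $|D_{-\ell}(\theta)|$ is at most $\pi/(\varepsilon\sqrt{N_1})$. Applying Cauchy--Schwarz and \eqref{eq:pars} to the other factors in \eqref{eq:R}, we get
\[
n^{-1}\sum_{\ell\text{ good}}\pi_\ell\le\frac{2\pi c_0}{\varepsilon\sqrt{N_1}}.
\]
The remaining indices form a fraction $O(\varepsilon+1/N_1)$ of all indices. By H\"older's inequality they contribute $O((\varepsilon+1/N_1)^{1-\alpha}c_0^\alpha)$ to $\ave_\ell\pi_\ell^\alpha$. Hence $\ave_\ell\pi_\ell^\alpha\to0$, and \eqref{eq:meanlim} again gives $\E\hat m_k\to m_k$.

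\subsection{Variance of $\hat m_k$}

Let the field be circular. Terms with $\lambda_\ell=0$ vanish almost surely and are set to zero below. Put $\rho_{\ell\ell'}=|R_{\ell\ell'}|/\sqrt{\lambda_\ell\lambda_{\ell'}}\le1$. As in \cite{ZZ}, we start from the identity \cite[Eq.~16]{ER05}
\[
\cov(\hat\Phi_\ell^\alpha,\hat\Phi_{\ell'}^\alpha)=\Gamma(\alpha+1)^2(\lambda_\ell\lambda_{\ell'})^\alpha
\sum_{j\ge1}\binom\alpha j^2\rho_{\ell\ell'}^{2j}.
\]
The case $\ell=\ell'$ shows that the coefficients of the series add up to $\alpha^2\kappa$. Therefore
\begin{equation}\label{eq:S}
\var(\hat m_k)\le\kappa S,\qquad S:=\ave_{\ell,\ell'}(\lambda_\ell\lambda_{\ell'})^\alpha\rho_{\ell\ell'}^2 .
\end{equation}
The correlations need not be small, and they can all equal one. We use instead the fact that \eqref{eq:R} represents $R$ as a mixture of explicit rank-one matrices.

\emph{Case $\alpha\ge1/2$.} We have $\rho^2\le\rho^{2\alpha}$. Minkowski's integral inequality with exponent $2\alpha\ge1$ then gives
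\[
S\le\ave_{\ell,\ell'}|R_{\ell\ell'}|^{2\alpha}
\le\Big(\int\big(\ave_\ell|D_\ell|^{2\alpha}\big)^{1/\alpha}\dd F\Big)^{2\alpha}
\le c_0^{2\alpha}\Delta_{2\alpha}^{4\alpha}.
\]

\emph{Case $\alpha<1/2$.} Put $\eta=1/2-\alpha$, so that $q=2\alpha/(1-\eta)<1$. From $\rho^2\le\rho$ and \eqref{eq:R},
\[
S\le\int\big(\ave_\ell\lambda_\ell^{-\eta}|D_\ell|\big)^2\dd F .
\]
The function $H=\ave_\ell|D_\ell|^2/\lambda_\ell$ satisfies $\int H\dd F\le1$. Write $\lambda_\ell^{-\eta}|D_\ell|=(|D_\ell|^2/\lambda_\ell)^\eta|D_\ell|^{2\alpha}$. H\"older's inequality with exponents $1/\eta$ and $1/(1-\eta)$ bounds the inner average by $H^\eta\Delta_q^{2\alpha}$. A second application of H\"older's inequality yields
\[
S\le\Delta_q^{4\alpha}\int H^{2\eta}\dd F\le\Delta_q^{4\alpha}c_0^{1-2\eta}=c_0^{2\alpha}\Delta_q^{4\alpha}.
\]

This proves \eqref{eq:varbound}. For sharpness take $y_t=\sqrt{c_0}\,\xi e^{i\ip t\theta}$, where $\xi$ is standard circular Gaussian and $\theta$ attains the maximum in $\Delta_{2\alpha}$. Then $\bar Y_\ell=\sqrt{c_0}\,\xi D_\ell(\theta)$, and
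\[
\var(\hat m_0)=\kappa\,c_0^{2\alpha}\Delta_{2\alpha}^{4\alpha}.
\]
Together with \eqref{eq:Delta}, this completes part (ii).

\subsection{Almost sure convergence}

The field may again be circular or real. Given $\varepsilon>0$, choose a Lipschitz function $f$ on $\mathbb C$ with $\big||z|^{2\alpha}-f(z)\big|\le\varepsilon(1+|z|^2)$. Put $\Xi=\ave_\ell\,e^{i\ip k{\theta_\ell}}f(\bar Y_\ell)$. By \eqref{eq:pars},
\begin{equation}\label{eq:trunc}
\alpha\Gamma(\alpha+1)\,|\hat m_k-\E\hat m_k|\le|\Xi-\E\Xi|+\varepsilon(2+\hat c_0+c_0).
\end{equation}
Write $(\bar Y_\ell)_\ell=\mathbf B\zeta$, with $\mathbf B$ a complex matrix and $\zeta$ a real standard Gaussian vector. For a real vector $z$, choose unimodular $a_\ell$ with $a_\ell(\mathbf Bz)_\ell=|(\mathbf Bz)_\ell|$. Then
\[
\ave_\ell|(\mathbf Bz)_\ell|\le|z|\,\big(\E|\ave_\ell a_\ell\bar Y_\ell|^2\big)^{1/2}
=|z|\Big(\int|\ave_\ell a_\ell D_\ell|^2\dd F\Big)^{1/2}\le|z|\sqrt{c_0}\,\Delta_1 .
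\]
So $\Xi$ is a Lipschitz function of $\zeta$ with constant $O(\Delta_1)=O(n^{-1/4})$. Concentration gives $\mathbb P(|\Xi-\E\Xi|>\varepsilon)\le4e^{-c\sqrt n}$, with $c>0$ independent of $\Nb$. This is summable over all $\Nb$, so almost surely only finitely many of these events occur.

Also $\sup_\Nb\hat c_0<\infty$ almost surely, by the $L^2$ maximal ergodic inequality applied to $|y_0|^2$ in each coordinate in turn. Letting $\varepsilon\downarrow0$ along a sequence in \eqref{eq:trunc} gives $\hat m_k-\E\hat m_k\to0$ almost surely. Finally, $|\hat m_k|\lesssim\hat c_0^\alpha$ has bounded moments of every order, so the convergence also holds in mean square. Theorem~\ref{thm1} is proved. \hfill$\square$

\begin{remark}
Since the DFT is invertible, the hypotheses of Theorem~1 and Propositions~1 and~2 in \cite{ZZ} force the field to be circular Gaussian. For a given field, those statements are therefore contained in part (i). The bound \eqref{eq:varbound} also applies to fields that change with $\Nb$, such as periodic ones. The exponents $\alpha=1-1/\nu$, $\nu\ge2$, used in \cite{ZZ} for cascade identification all lie in the range where it is exact.
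\end{remark}

\begin{example}\label{ex}
Consistency does not make $\hat m_k$ optimal. Take a circular field with $\Phi=2+\cos\theta_1$, where $\theta_1$ is the first coordinate, and let all $N_j=N\ge3$. Then $\lambda_\ell=2+(1-1/N)\cos(2\pi\ell_1/N)$. By \eqref{eq:pars} and the strong concavity of $x^\alpha$ on $[1,3]$,
\[
\alpha(\E\hat m_0-m_0)=\ave_\ell\Big[\lambda_\ell^\alpha-\int\Phi^\alpha|D_\ell|^2\dd\mu\Big]
\gtrsim\int\Phi^2\dd\mu-\ave_\ell\lambda_\ell^2\ge\frac1{2N}.
\]
For $d\ge3$, the mean-square error is thus of larger order than $1/n$.
\end{example}

\section{Optimal Rates and Efficiency}\label{sec:opt}

From now on $N_1=\dots=N_d=N$, so $n=N^d$, and $F=\Phi\mu$. For $s>0$, let $\|\Phi\|_s$ be the H\"older norm. It is the maximum of the sup norms of the derivatives of order less than $s$ and of the H\"older constants, with exponent $s-\lceil s\rceil+1$, of those of order $\lceil s\rceil-1$. For $0\le\delta<L$ define
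\[
\Fc=\{\Phi:\ \Phi\ge\delta,\ \|\Phi\|_s\le L\}.
\]
In the real case only even functions are included.

Our estimator combines averaging of tapered periodograms \cite{Welch} with Richardson extrapolation, also known as the generalized jackknife \cite{SGO}. Fix a smooth nondecreasing function $\varphi$ equal to $0$ on $(-\infty,1/8]$ and to $1$ on $[1/4,\infty)$. For an integer $J\ge1$, let $u(x)$ be the positive multiple of $\prod_j\varphi(Jx_j)\varphi(J-Jx_j)$ with $\int u^2=1$. Then $u$ is supported in $(0,1)^d$, and
\begin{equation}\label{eq:taper}
\|\partial^\beta u\|_\infty\lesssim J^{|\beta|},\qquad\int_{[0,1]^d}(u^2-1)^2\dd x\lesssim1/J .
\end{equation}

Put $K=J^d$ and $p=\lfloor d/2\rfloor+1$. For $B=1,\dots,p$, cut the box into $B^d$ blocks and each block into $K$ cells. For a block $b\in\{0,\dots,B-1\}^d$ and a cell $r\in\{0,\dots,J-1\}^d$, set
\[
u_r(x)=J^{d/2}u(Jx-r),\qquad v_{b,r}(x)=B^{d/2}u_r(Bx-b),
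\]
\[
Z_{b,r}(\theta)=n^{-1/2}\sum_tv_{b,r}(t/N)\,y_te^{-i\ip t\theta},\qquad
Q_b(\theta)=\ave_r|Z_{b,r}(\theta)|^2 .
\]
With $\gamma_K=K^\alpha\Gamma(K)/\Gamma(K+\alpha)$, the estimator is
\begin{equation}\label{eq:est}
\tilde m_k=\sum_{B=1}^p(-1)^{B-1}\binom pB S_B,\qquad
S_B=\frac{\gamma_K}\alpha\ave_b\int e^{i\ip k\theta}Q_b^\alpha\dd\mu .
\end{equation}
It does not depend on $s$, $\delta$ or $L$. Finally, let
\[
V(\Phi)=\int\Phi^{2\alpha}\dd\mu\ \ \text{(circular case)},\qquad
V(\Phi)=2\int\cos^2\ip k\theta\,\Phi^{2\alpha}\dd\mu\ \ \text{(real case)}.
\]

\begin{theorem}\label{thm2}
Let Assumption~\ref{ass} hold and fix $k$. Infima below are over all estimators $\check m$.
\begin{enumerate}
\item[(i)] As $N\to\infty$,
\[
\inf_{\check m}\sup_{\Phi\in\Fc}\E|\check m-m_k|^2\asymp\begin{cases}
n^{-1}+n^{-4s/d},&\delta>0,\ s>0,\\
n^{-1}+n^{-2\alpha s/d},&\delta=0,\ 0<s\le2.
\end{cases}
\]
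The estimator \eqref{eq:est} with $J=1$ attains both rates.
\item[(ii)] If $\delta>0$, $s>d/4$ and $J=\lceil\log N\rceil$, then
\begin{equation}\label{eq:eff}
\sup_{\Phi\in\Fc}\big|\,n\,\E|\tilde m_k-m_k|^2-V(\Phi)\big|\to0 .
\end{equation}
For each $\Phi\in\Fc$, any finite family of the errors $\sqrt n(\tilde m_k-m_k)$ converges in law to a centered Gaussian vector.
\item[(iii)] The constant $V$ is optimal. If $\Phi\in\Fc$, $\min\Phi>\delta$ and $\|\Phi\|_s<L$, then for every $\varepsilon>0$,
\[
\liminf_{N\to\infty}\ \inf_{\check m}\ \sup_{\Phi'\in\Fc,\ \|\Phi'-\Phi\|_s<\varepsilon}
n\,\E_{\Phi'}|\check m-m_k(\Phi')|^2\ge V(\Phi).
\]
\end{enumerate}
\end{theorem}

The rest of the section proves this theorem. We always have $J=1$ or $J=\lceil\log N\rceil$. Constants do not depend on $N$, $J$ or $\Phi\in\Fc$, and $o(1)$ terms are uniform in $\Phi$ and in the frequency. The symbols $\lesssim_J$ and $O_J$ allow an additional fixed power of $J$. In particular, $O_J(N^{-\varepsilon})=o(1)$ for every $\varepsilon>0$.

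\subsection{Distribution of $Q_b$}

Write $\hat v(x)=\int v(z)e^{i\ip zx}\dd z$, and let $\hat{\mathbf u}$ be the column vector $(\hat u_r)_r$. The $u_r$ are orthonormal. Hence, for each unit vector $e\in\mathbb C^K$,
\[
w_e=(2\pi)^{-d}|e^*\hat{\mathbf u}|^2
\]
is a probability density on $\R^d$. By \eqref{eq:taper}, each of its moments is $O_J(1)$, uniformly in $e$. Define
\[
W_h^ef(\theta)=\int w_e(x)f(\theta+hx)\dd x .
\]
Let $\Ec=\emptyset$ in the circular case and $\Ec=\{\theta:|2\theta|\le N^{-2/3}\}$ in the real case. Then $\mu(\Ec)\lesssim n^{-2/3}$.

\begin{lemma}\label{lem1}
For every $A>d$,
\begin{equation}\label{eq:decay}
|\E\,Z_{b,r}(\theta)Z_{b,r'}(\theta')^*|\lesssim_J(1+N|\theta-\theta'|)^{-A}.
\end{equation}
For $\theta\notin\Ec$, the variable $Q_b(\theta)$ has the law of
\begin{equation}\label{eq:law}
X\,\big(W^e_{B/N}\Phi(\theta)+O_J(N^{-A})\big).
\end{equation}
Here $e$ is uniform on the unit sphere of $\mathbb C^K$, $KX$ is an independent gamma variable with shape $K$ and scale one, and the bound on the error term is deterministic.
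\end{lemma}

\begin{proof}
Let $H_r(\omega)=n^{-1/2}\sum_tv_{b,r}(t/N)e^{i\ip t\omega}$. The covariance in \eqref{eq:decay} equals
\begin{equation}\label{eq:HH}
\int H_r(\omega-\theta)H_{r'}(\omega-\theta')^*\,\Phi(\omega)\dd\mu(\omega).
\end{equation}
Integration by parts gives $|\hat v_{b,r}(x)|\lesssim_J(1+|x|)^{-A}$ for every $A$. By Poisson summation, for $\omega\in[-\pi,\pi]^d$,
\[
H_r(\omega)=\sqrt n\sum_{j\in\Z^d}\hat v_{b,r}(N\omega+2\pi Nj)=\sqrt n\,\hat v_{b,r}(N\omega)+O_J(N^{-A}).
\]
In particular $|H_r(\omega)|\lesssim_J\sqrt n(1+N|\omega|)^{-A}$. One of $|\omega-\theta|$ and $|\omega-\theta'|$ is at least $|\theta-\theta'|/2$, and $n\int(1+N|\omega|)^{-A}\dd\mu\lesssim1$. This proves \eqref{eq:decay}.

Next, $\hat v_{b,r}(x)=B^{-d/2}e^{i\ip bx/B}\hat u_r(x/B)$. Since $A$ is arbitrary, a change of variables in \eqref{eq:HH} shows that the vector $Z=(Z_{b,r}(\theta))_r$ satisfies
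\[
\E ZZ^*=\Sigma+O_J(N^{-A}),\qquad
\Sigma=(2\pi)^{-d}\int\hat{\mathbf u}(x)\hat{\mathbf u}(x)^*\,\Phi(\theta+Bx/N)\dd x .
\]
In the circular case $\E ZZ^\top=0$. In the real case, \eqref{eq:decay} with $\theta'=-\theta$ and exponent $3A$ gives $\E ZZ^\top=O_J(N^{-A})$ outside $\Ec$.

Let $\Omega$ be the covariance of $Z$ as a vector of $\R^{2K}$. We have shown that $\Omega$ is within $O_J(N^{-A})$ of the real covariance of a circular vector with covariance $\Sigma$. Now $|Z|^2$ has the law of $\zeta^\top\Omega\zeta$ with $\zeta$ standard Gaussian. This equals $\xi^*\Sigma\xi+O_J(N^{-A})|\xi|^2$, where $\xi$ is $\zeta/\sqrt2$ viewed in $\mathbb C^K$. Taking $X=|\xi|^2/K$ and $e=\xi/|\xi|$ gives \eqref{eq:law}.
\end{proof}

We have $\E X^a=K^{-a}\Gamma(K+a)/\Gamma(K)$ for $a>-1$. In particular $\E X^\alpha=1/\gamma_K$, and $\gamma_K\to1$ as $K\to\infty$.

By \eqref{eq:decay}, $Q_b(\theta)$ and $Q_b(\theta)^\alpha$ have second moments $O_J(1)$ at all frequencies. Removing $\Ec$ from their integrals against bounded functions therefore changes these integrals by $O_J(n^{-2/3})=o(n^{-1/2})$ in root mean square.

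\subsection{Mean of $\tilde m_k$}

Taking $A$ large in \eqref{eq:law}, we obtain
\begin{equation}\label{eq:ES}
\E S_B=\frac1\alpha\,\E_eG_e(B/N)+O_J(n^{-2/3}),\qquad
G_e(h)=\int e^{i\ip k\theta}(W^e_h\Phi)^\alpha\dd\mu .
\end{equation}
Note that $G_e(0)=\alpha m_k$. The key point is that $G_e$ behaves like a function twice as smooth as $\Phi$. For linear functionals, the smoothness exponents of the spectrum and the weight are known to add up in this way; see \cite[Sec.~3.2]{GS}.

\begin{lemma}\label{lem2}
If $\delta>0$ and $2s<p$, then uniformly in $e$ and $0<h\le1$,
\[
\Big|\sum_{B=0}^p(-1)^B\binom pB G_e(Bh)\Big|\lesssim_Jh^{2s}.
\]
\end{lemma}

\begin{proof}
We drop the index $e$ and write $G(h;f)$ for $G(h)$ with $f$ in place of $\Phi$. Let $\varrho$ be a real even Schwartz function whose Fourier transform is one on the unit ball and zero outside the ball of radius two. For $M\ge1$, put
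\[
\Phi_M(\theta)=\int\varrho(x)\Phi(\theta+x/M)\dd x,\qquad\Psi_M=\Phi_{2M}-\Phi_M .
\]
The frequencies of $\Psi_M$ have norm between $M$ and $4M$. All moments of $\varrho$ of positive order vanish, so Taylor's formula and Bernstein's inequality give the usual estimates
\begin{equation}\label{eq:LP}
\|\Phi-\Phi_M\|_\infty\lesssim M^{-s},\qquad
\|\partial^\beta\Phi_M\|_\infty\lesssim M^{(|\beta|-s)_+},\qquad
\|\partial^\beta\Psi_M\|_\infty\lesssim M^{|\beta|-s}.
\end{equation}
Choose a constant $M_0\ge1$ such that $\Phi_M\ge\delta/2$ for $M\ge M_0$. With $M$ ranging over $M_0,2M_0,4M_0,\dots$, we have $G(h)=G(h;\Phi_{M_0})+\sum_MI_M(h)$, where
\[
I_M(h)=G(h;\Phi_{2M})-G(h;\Phi_M)=\int_0^1\!\!\int\Theta_\tau\,W_h\Psi_M\dd\mu\dd\tau,
\]
\[
\Theta_\tau(h,\theta)=\alpha e^{i\ip k\theta}\big(W_h(\Phi_M+\tau\Psi_M)(\theta)\big)^{\alpha-1}.
\]

The function $W_h(\Phi_M+\tau\Psi_M)$ is at least $\delta/2$. By \eqref{eq:LP} and the moment bounds on $w_e$, its derivatives of total order $j$ in $(h,\theta)$ are $O_J(M^{(j-s)_+})$. The same bound holds for $\Theta_\tau$ by the chain rule, because $\sum_i(j_i-s)_+\le(\sum_ij_i-s)_+$.

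Put $\sigma=\lceil s\rceil$. By Parseval's identity, the part of $\partial_h^a\Theta_\tau$ with frequencies of norm at least $M$ has $L^2(\mu)$ norm
\[
\lesssim M^{-\sigma}\max_{|\beta|=\sigma}\|\partial_\theta^\beta\partial_h^a\Theta_\tau\|_\infty\lesssim_JM^{a-s}.
\]
The function $\partial_h^{a'}W_h\Psi_M$ has only such frequencies, and it is $O_J(M^{a'-s})$ by \eqref{eq:LP}. Leibniz's rule and Cauchy--Schwarz now give
\[
\sup_h|I_M^{(j)}(h)|\lesssim_JM^{j-2s},\qquad0\le j\le p .
\]
Also, the $p$-th derivative of $G(\cdot\,;\Phi_{M_0})$ is $O_J(1)$.

A $p$-th difference with step $h$ of a function $I$ is at most $\min\{2^p\sup|I|,\,h^p\sup|I^{(p)}|\}$ in modulus. The quantity in the lemma is therefore
\[
\lesssim_Jh^p+\sum_MM^{-2s}\min\{1,(hM)^p\}\lesssim h^{2s},
\]
where the last step uses $0<2s<p$.
\end{proof}

Put $s'=\min\{s,(2d+1)/8\}$. Then $2s'<p$ and $\|\Phi\|_{s'}\lesssim\|\Phi\|_s$. Lemma~\ref{lem2} with exponent $s'$, together with \eqref{eq:ES}, gives for $\delta>0$
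\begin{equation}\label{eq:bias}
|\E\tilde m_k-m_k|\lesssim_Jn^{-2s'/d}+n^{-2/3}.
\end{equation}
If $s>d/4$, this is $o(n^{-1/2})$. If $s\le d/4$ and $J=1$, it is $O(n^{-2s/d})$.

\subsection{Variance of $\tilde m_k$}

Let $\delta>0$. As in work on functionals in Gaussian models \cite{KZ}, we split off a linear term and control the remainder by a Gaussian inequality. Let $\mathbf y$ be the vector of samples, and put
\[
\psi=e^{i\ip k\theta}\Phi^{\alpha-1},\qquad
U=\int\psi\,\hat\Phi\dd\mu=\frac1n\mathbf y^*T(\psi)\mathbf y,\qquad
U_B=\ave_b\int\psi\,Q_b\dd\mu .
\]
We shall use the kernel
\[
P(x,x')=\ave_{b,r}v_{b,r}(x)v_{b,r}(x')=\sum_{a\in\{0,\dots,BJ-1\}^d}u(BJx-a)\,u(BJx'-a).
\]
It satisfies $|P|\lesssim1$ and is Lipschitz with constant $O(J^2)$. On the unit cube, $P(x,x)=u^2(BJx\bmod1)$.

\emph{Step 1: comparison of $S_B$ with $U_B$.} Up to the negligible integral over $\Ec$, the difference $S_B-U_B$ is
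\[
\mathcal R=\ave_b\int_{\T^d\setminus\Ec}e^{i\ip k\theta}g_\theta(Q_b)\dd\mu,\qquad
g_\theta(x)=\frac{\gamma_K}\alpha x^\alpha-\Phi(\theta)^{\alpha-1}x .
\]
Let $Q_b^z$ denote $Q_b$ computed from a data vector $z$. The derivative of $Q_b$ at $\mathbf y$ in the direction $z$ has modulus at most $2(Q_bQ_b^z)^{1/2}$. Moreover,
\[
\ave_b\int Q_b^z\dd\mu=\frac1n\sum_tP(t/N,t/N)|z_t|^2\lesssim\frac{|z|^2}n .
\]
By Cauchy--Schwarz, the real and imaginary parts of $\mathcal R$ thus have squared gradients
\[
\lesssim\frac1n\ave_b\int_{\T^d\setminus\Ec}g_\theta'(Q_b)^2Q_b\dd\mu .
\]
The covariance of $\mathbf y$ has norm at most $L$, so the Poincar\'e inequality yields
\begin{equation}\label{eq:poinc}
n\var\mathcal R\lesssim\ave_b\int_{\T^d\setminus\Ec}\E\big[g_\theta'(Q_b)^2Q_b\big]\dd\mu .
\end{equation}

Lemma~\ref{lem1} and the bound $|W_h^e\Phi-\Phi|\lesssim_Jh^{\min(s,1)}$ show that, outside $\Ec$, $Q_b$ has the law of $X\Phi(\theta)(1+o(1))$ with a deterministic error bound. In particular, $\E Q_b^{2\alpha-1}$ is bounded for large $N$. This justifies \eqref{eq:poinc} despite the singularity of $g_\theta'$ at zero: replace $x^\alpha$ by $(x+\eta)^\alpha$ and let $\eta\downarrow0$ by dominated convergence.

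Expanding the square, we get
\begin{align*}
\E\big[g_\theta'(Q_b)^2Q_b\big]
&=\gamma_K^2\E Q_b^{2\alpha-1}-2\gamma_K\Phi^{\alpha-1}\E Q_b^\alpha+\Phi^{2\alpha-2}\E Q_b\\
&=\Phi^{2\alpha-1}(\tau_K+o(1)),\qquad
\tau_K:=\frac{\Gamma(K+1)\Gamma(K+2\alpha-1)}{\Gamma(K+\alpha)^2}-1 .
\end{align*}
The number $\tau_K$ is finite for all $K\ge1$ and tends to zero as $K\to\infty$.

\emph{Step 2: comparison of $U_B$ with $U$.} With $\psi_j=\int e^{i\ip j\theta}\psi\dd\mu$,
\[
U_B-U=\frac1n\sum_{t,t'}\psi_{t-t'}\,[P(t/N,t'/N)-1]\,y_t^*y_{t'}.
\]
In both the circular and the real case, a Gaussian quadratic form satisfies $\var(\mathbf y^*\mathbf A\mathbf y)\le2L^2\|\mathbf A\|_{\rm F}^2$. Hence
\[
n\var(U_B-U)\lesssim\sum_{j\in\Z^d}|\psi_j|^2\ave_t\,[P((t+j)/N,t/N)-1]^2 .
\]
For $|j|\le\sqrt N$, the average equals $\int_{[0,1]^d}(u^2-1)^2+o(1)$, by the Lipschitz bound on $P$. The other terms contribute $o(1)$, because $P$ is bounded and $\psi$ ranges over a relatively compact subset of $C(\T^d)$.

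The weights in \eqref{eq:est} add up to one. Steps 1 and 2 and \eqref{eq:taper} therefore give
\begin{equation}\label{eq:lin}
n\var(\tilde m_k-U)\lesssim\tau_K+1/J+o(1).
\end{equation}

\emph{Step 3: the linear term.} In the circular case,
\[
n\var U=n^{-1}\tr\,T(\psi)T(\Phi)T(\psi^*)T(\Phi).
\]
In the real case, $\hat\Phi$ and $\Phi$ are even. We may then replace $\psi$ by $\cos\ip k\theta\,\Phi^{\alpha-1}$, and the same formula holds with a factor two. By \eqref{eq:szego}, $n\var U\to V(\Phi)$ uniformly on $\Fc$.

For $J=1$, this limit together with \eqref{eq:bias} and \eqref{eq:lin} proves the first upper bound in (i). For $J=\lceil\log N\rceil$ and $s>d/4$, the same two estimates show that
\[
\sqrt n(\tilde m_k-m_k)-\sqrt n(U-\E U)\to0
\]
in mean square, uniformly on $\Fc$. This proves \eqref{eq:eff}.

Finally, consider a real linear combination of the real and imaginary parts of finitely many statistics $\sqrt n(U-\E U)$. After diagonalization, it is a weighted sum of independent centered $\chi^2$ variables with weights $O(n^{-1/2})$. Its variance converges by \eqref{eq:szego}. Lindeberg's theorem completes the proof of (ii).

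\subsection{Spectra that may vanish}

Let $\delta=0$, $s\le2$ and $J=1$. Now $w_e=(2\pi)^{-d}|\hat u|^2$ is even, so Taylor's formula gives $|W^e_h\Phi-\Phi|\lesssim h^s$. By \eqref{eq:ES}, each $S_B$ has bias $O(N^{-\alpha s}+n^{-2/3})$.

For the variance, let $\Omega$ be the real $4\times4$ covariance matrix of $(Z_{b,0}(\theta),Z_{b,0}(\theta'))$. Let $\Omega_0$ be its block diagonal part, which corresponds to independent variables with the same marginals. By \eqref{eq:decay}, both matrices are bounded, and
\[
\|\Omega-\Omega_0\|\lesssim(1+N|\theta-\theta'|)^{-A}+(1+N|\theta+\theta'|)^{-A}.
\]
Realize the two laws as $\Omega^{1/2}\zeta$ and $\Omega_0^{1/2}\zeta$ with the same standard Gaussian $\zeta$. Since $\|\Omega^{1/2}-\Omega_0^{1/2}\|\le\|\Omega-\Omega_0\|^{1/2}$, the values of the polynomial $|z|^2|z'|^2$ at these two points differ by $O(\|\Omega-\Omega_0\|^{1/2}|\zeta|^4)$. Taking $\alpha$-th powers and expectations gives
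\[
\big|\cov\big(Q_b(\theta)^\alpha,Q_b(\theta')^\alpha\big)\big|\lesssim\|\Omega-\Omega_0\|^{\alpha/2}.
\]
For $A>2d/\alpha$, the double integral of the right-hand side is $O(1/n)$. Hence $\var S_B\lesssim1/n$, and the second upper bound in (i) follows.

\subsection{Lower bounds}\label{sec:lower}

\emph{Indistinguishable spectra.} Let $N>|k_1|$ and $g=1+\cos\ip k\theta$. For $a>0$ and small $\eta>0$, consider the even spectra
\[
\Phi^{(0)}=a,\qquad\Phi^{(1)}=a\,[1+\eta\,g(\theta)\cos(2N\theta_1)] .
\]
Their covariances agree at all lags $t$ with $|t_1|<N$, so the sample has the same law under both. On the other hand, Taylor's formula gives
\begin{equation}\label{eq:gap}
m_k(\Phi^{(1)})-m_k(\Phi^{(0)})=a^\alpha\Big[\frac{\alpha-1}4\,\eta^2\int e^{i\ip k\theta}g^2\dd\mu+O(\eta^3)\Big].
\end{equation}
The integral equals $1$ for $k\ne0$ and $4$ for $k=0$. Every estimator therefore has mean-square error $\gtrsim a^{2\alpha}\eta^4$ at one of the two spectra.

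We have $\|g\cos(2N\theta_1)\|_s\lesssim N^s$. So for a small constant $\varepsilon$, both spectra belong to $\Fc$ under the following choices.
\begin{itemize}
\item If $\delta>0$, take $a=(\delta+L)/2$ and $\eta=\varepsilon N^{-s}$. This gives the lower bound $n^{-4s/d}$.
\item If $\delta=0$, take $a=\varepsilon N^{-s}$ and $\eta=\varepsilon$. This gives the lower bound $n^{-2\alpha s/d}$.
\end{itemize}
The remaining term $n^{-1}$ in (i) follows from (iii), applied to a constant spectrum.

\emph{Proof of (iii).} We use the van Trees inequality \cite{GL}. Consider a regular one-parameter model with Fisher information $\mathcal I(x)$, and a smooth compactly supported prior density $\varpi$ with finite information $\mathcal I_\varpi$. For a smooth real target $\phi(x)$, the Bayes mean-square error of any estimator is at least
\[
\frac{(\int\phi'\varpi)^2}{\int\mathcal I\varpi+\mathcal I_\varpi}.
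\]

Put $f_1=\cos\ip k\theta$ and $f_2=\sin\ip k\theta$, and omit the index $2$ if $k=0$ or the field is real. Let $g_1,g_2$ be nonzero real trigonometric polynomials, even in the real case. Set $\Phi_x=\Phi+x_1g_1+x_2g_2$ for $x\in[-\eta,\eta]^2$. For small $\eta$, these spectra lie in the required neighborhood and are bounded away from zero.

Let $\iota=1$ in the circular case and $\iota=2$ in the real case. The Fisher information for $x_j$ is $\iota^{-1}\tr[(T(\Phi_x)^{-1}T(g_j))^2]$. For any real continuous $g$,
\[
\begin{bmatrix}T(\Phi_x)&T(g)\\T(g)&T(g^2/\Phi_x)\end{bmatrix}\ge0 ,
\]
because its matrix symbol is positive semidefinite. Taking the Schur complement gives $T(g)T(\Phi_x)^{-1}T(g)\le T(g^2/\Phi_x)$. Using this with $g=g_j$ and with $g=1$, and then \eqref{eq:szego}, we bound the information by
\[
\frac1\iota\tr\,T(1/\Phi_x)\,T(g_j^2/\Phi_x)=\frac n\iota\Big(\int g_j^2\Phi_x^{-2}\dd\mu+o(1)\Big),
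\]
uniformly in $x$.

Give $x$ a fixed product prior. Apply the van Trees inequality to $\operatorname{Re}m_k$ in $x_1$ and to $\operatorname{Im}m_k$ in $x_2$, each time conditionally on the other coordinate. Letting $N\to\infty$ and then $\eta\to0$, we find that the left-hand side in (iii) is at least
\[
\iota\sum_j\frac{\big(\int f_j\Phi^{\alpha-1}g_j\dd\mu\big)^2}{\int g_j^2\Phi^{-2}\dd\mu}.
\]
As $g_j\to f_j\Phi^{1+\alpha}$ uniformly, this tends to $\iota\sum_j\int f_j^2\Phi^{2\alpha}\dd\mu=V(\Phi)$. Theorem~\ref{thm2} is proved. \hfill$\square$

\begin{remark}
The condition $s>d/4$ in (ii) cannot be relaxed. For $s<d/4$, part (i) rules out \eqref{eq:eff} for every estimator. For $s=d/4$ and $L\ge4\delta$, take $a=2\delta$ and $\eta=c(L/\delta)N^{-s}$ in \eqref{eq:gap}, with $c$ small and independent of $\delta$ and $L$. For large $N$ both spectra lie in $\Fc$, and at one of them $n\,\E|\check m-m_k|^2\gtrsim\delta^{2\alpha}(L/\delta)^4$. Since $V\lesssim\delta^{2\alpha}$ at both, \eqref{eq:eff} is impossible when $L/\delta$ is large.
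\end{remark}

\begin{remark}
If $\alpha\ge d/4$, the rate for $\delta=0$ is already $n^{-1}$ at $s=2$, and hence it is $n^{-1}$ for all $s\ge2$. The minimax rate with zeros is thus known for every $s$ when $d\le2$ and $\alpha\ge1/2$. This covers the dimensions and exponents of the experiments in \cite{ZZ}.
\end{remark}

\section{The Case of General Ergodic Processes}\label{sec:erg}

Sample covariances are consistent for every ergodic process with finite variance. In view of Theorem~\ref{thm1}, one might hope that some estimator of $m_k$ has the same property. The next result excludes this, already for $d=1$. The proof is a category argument in the spirit of \cite{Par}; related impossibility results for ergodic processes appear in \cite{OW}.

\begin{proposition}
No estimator of $m_0$ is consistent in probability for all zero-mean stationary ergodic $\{\pm1\}$-valued processes whose spectral density is $1$ or $1\pm\cos\nu\theta$ for some integer $\nu\ge1$.
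\end{proposition}

\begin{proof}
Suppose that $\check m_N$ is such an estimator. We may take it to be real. Let $\mathcal P$ be the set of stationary laws on $\{\pm1\}^\Z$ that are invariant under $y\mapsto-y$ and have spectral density $1$. This set is nonempty, compact and metrizable in the weak topology. Its ergodic members form a $G_\delta$ subset, because the ergodic laws are the extreme points of the compact convex metrizable set of all stationary laws.

Given $P\in\mathcal P$ and $\nu\ge1$, let $w^{(j)}$, $j\in\Z$, be independent copies of the word $(y_0,\dots,y_{\nu-1})$ under $P$. Let $P_\nu$ be the law of the concatenation of the blocks $w^{(j)}$. Let $P_\nu^\pm$ be the law of the concatenation of the blocks $(w^{(j)},\pm w^{(j)})$. In each case the origin is placed uniformly within a block.

These three laws are stationary and symmetric. They are ergodic, since an invariant event does not depend on the position of the origin and is invariant for the i.i.d.\ sequence of blocks. They converge to $P$ as $\nu\to\infty$, since a fixed window lies within a single word with probability tending to one. The law $P_\nu$ has spectral density $1$. Under $P_\nu^\pm$, the only nonzero covariances at nonzero lags are $c_\nu=c_{-\nu}=\pm1/2$, so the density is $1\pm\cos\nu\theta$.

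It follows that the ergodic laws are dense in $\mathcal P$, and so are the mixtures $(P_\nu^++P_\nu^-)/2$. Under each such mixture, $\check m_N$ converges in probability to
\[
\beta=\frac1\alpha\int(1+\cos\theta)^\alpha\dd\mu<\frac1\alpha ,
\]
because both components have $m_0=\beta$. Fix $\beta'\in(\beta,1/\alpha)$. For each $N_0$, the set
\[
\{P\in\mathcal P:\ P(\check m_N<\beta')>1/2\ \text{ for some }N\ge N_0\}
\]
is therefore dense. It is open because the alphabet is finite. By Baire's theorem, some ergodic $P\in\mathcal P$ belongs to all these sets. But this law has $m_0=1/\alpha$, which contradicts consistency.
\end{proof}

\section{Conclusions}\label{sec:concl}

The rescaled periodogram estimator of the generalized cepstrum is strongly consistent for every real or circular stationary Gaussian field. In the circular case, a single sinusoid gives its largest variance, exactly for $\alpha\ge1/2$ and up to a constant otherwise. Tapering and extrapolation yield the minimax rates over H\"older classes, and additional averaging yields efficiency above the sharp threshold $d/4$. Ergodicity alone does not permit consistent estimation. Two questions are left open: the exact constant in \eqref{eq:worst} for $\alpha<1/2$, and the minimax rate for spectra with zeros when $s>2$ and $\alpha<d/4$.

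\end{document}
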